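\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\title{Global optimality of the gradient flow\\ in the kernel learning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel learning minimizes the value of kernel ridge regression over the inner product that defines the kernel. Li and Ruan introduced a gradient flow which finds stationary points of this nonconvex problem. We determine how good these points are. For Sobolev kernels, inner products bounded from below, and regression functions with self-similar roughness, every critical point is a global minimizer up to logarithmic factors. Its unit ball is, up to the same factors, a rescaled sublevel set of the modulus of smoothness of the regression function. The covariates may be dependent and non-Gaussian. Run on $n$ samples, the flow attains the minimax rate for anisotropic smoothness in unknown linear coordinates, up to logarithms. A discrete version needs only polylogarithmically many ridge regressions. A postscript compares these results with earlier work.
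\end{abstract}

\section{Introduction}

\subsection{The kernel learning problem}

Let $(X,Y)$ be a random pair in $\R^d\times\R$, with regression function $f(x)=\E[Y|X=x]$. Fix an integer $s>d/2$. We write $\norm{\cdot}$ for the norm of $L^2(\R^d,dx)$ and $\hat F$ for the unitary Fourier transform, with phase $e^{i\xi\cdot x}$. An inner product $|h|_\Sigma^2=h\cdot\Sigma h$ determines a norm on the Sobolev space $H^s(\R^d)$,
\[
\norm{F}_{\cH_\Sigma}^2=\sqrt{\det\Sigma}\,[F]_\Sigma^2,\qquad [F]_\Sigma^2=\int(1+|\xi|^2_{\Sigma^{-1}})^s|\hat F|^2d\xi .
\]
Its reproducing kernel is the Sobolev (Mat\'ern) kernel of the distance $|x-x'|_\Sigma$. For $\lambda>0$, let $F_\Sigma$ be the minimizer in the kernel ridge regression
\[
\cJ(\Sigma)=\min_{F}\ \frac12\E(Y-F(X))^2+\frac\lambda2\norm{F}_{\cH_\Sigma}^2 .
\]
The \emph{kernel learning problem} \cite{CLLR,LR2,LR} is to minimize $\cJ$ over $\Sigma$. We measure the quality of $\Sigma$ by the \emph{excess}
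\[
\cE(\Sigma)=2\cJ(\Sigma)-\E(Y-f(X))^2=\E(f-F_\Sigma)^2+\lambda\norm{F_\Sigma}^2_{\cH_\Sigma}.
\]
Replacing $\E$ by the average $\E_n$ over $n$ independent samples defines $\cJ_n$ and $F_{n,\Sigma}$.

\subsection{The gradient flow}

We work on the cone $\cC=\{\Sigma\ge I\}$, so the learned inner product is added to a fixed background one. We study the flow
\begin{equation}\label{eq:flow}
\Sigma=I+U^TU,\qquad \frac{dU}{dt}=-\frac12\,U\,D\cJ(\Sigma),\qquad U\in\R^{d\times d},
\end{equation}
and its analogue for $\cJ_n$. Thus $\Sigma-I$ follows the Riemannian gradient flow of Li and Ruan \cite{LR} for the functional $\cJ(I+\cdot)$.

We call $\Sigma\in\cC$ \emph{critical} if $\langle D\cJ(\Sigma),\Sigma'-\Sigma\rangle\ge0$ for all $\Sigma'\in\cC$. This includes all local minimizers, which are called \emph{vacua} in \cite{LR2,LR}, and all interior saddle points.

Li and Ruan proved that their flow has stationary subsequential limits, and that it suppresses independent Gaussian noise variables. Their motivation is that a vacuum should be an efficient norm for the learning task, one that has found the relevant variables and their scales. Since $\cJ$ can have many vacua \cite{LR2}, this leaves a basic question:

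\begin{quote}
Does the flow find an efficient norm? In particular, does it predict as well as a statistician who is told the relevant directions and scales?
\end{quote}

We show that it does, up to logarithmic factors, under a self-similarity condition on $f$. Example \ref{eg:trap} shows that this condition cannot simply be dropped.

\subsection{Main theorems}

\textbf{Assumptions}. Fix $A\ge1$, an integer $q\geq 0$, and the weight $\varpi(x)=(1+|x|^2)^q$.
\begin{itemize}
\item[(D)] $X$ has a positive $C^s$ density $p$, with $p\le Ae^{-|x|/A}$ and $|\nabla^jp|\le A(1+|x|)^Ap$ for $j\le s$. For all $k\ge1$, $(\E|Y|^k)^{1/k}\le Ak^A$. The function $g=f/\varpi$ is a nonzero element of $L^2$.
\end{itemize}
No independence is assumed. For instance, $p$ can be any finite mixture of nondegenerate Gaussians.

Define the \emph{modulus of smoothness} $m:\R^d\to[0,\infty)$ by
\[
m(h)^2=|h|^{2s}+\int\min(1,|\xi\cdot h|)^{2s}\,|\hat g|^2d\xi .
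\]
Writing $\Delta_hg=g(\cdot+h)-g$, Plancherel's theorem shows that $m(h)$ is comparable to $|h|^s+\sup_{0<t\le1}\norm{\Delta^s_{th}g}$. The self-similarity condition asks for some $\alpha>0$ and some ball $B_0$ such that, for all $|h|\le1$,
\begin{itemize}
\item[(S1)] $m(th)\le At^\alpha m(h)$ for $0<t\le 1$;
\item[(S2)] $m(h)\le A\big(|h|^s+\sup_{0<t\le1}\norm{\Delta^s_{th}f}_{L^2(B_0)}\big)$.
\end{itemize}
In words, $m$ has no long plateaus, and the roughness of $f$ is visible in a bounded region.

\textbf{Notation}. The dimension and the law of $(X,Y)$ are fixed, $\lambda$ is sufficiently small, and $\Lambda=\log(1/\lambda)$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ uniformly in $\Sigma$, with an exponent $C$ depending only on $d,s,A,q,\alpha$. We write $a\approx b$ if $a\lesssim b\lesssim a$. For sets, $\approx$ means that each lies in a $\Lambda^C$-dilate of the other. The symbol $\asymp$ means comparability up to constant factors. Volume is normalized so that the unit ball has volume one.

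Let
\[
\Omega(\nu)=\{h:m(h)^2\le\nu\},\qquad \Phi(\nu)=\nu^{1-d/2s}\vol\Omega(\nu).
\]
Since $m$ is continuous and strictly increasing along rays, $\Phi$ increases continuously from $0$ to $\infty$. Define $\mu_*$ and $n_*$ by
\begin{equation}\label{eq:mustar}
\Phi(\mu_*)=\lambda,\qquad n_*=\frac1{\mu_*\vol\Omega(\mu_*)}=\frac1{\lambda\,\mu_*^{d/2s}} .
\end{equation}
The set $\Omega(\nu)$ is the ideal smoothing window for squared bias $\nu$. The number $n_*$ is the sample size at which the variance $1/(n\vol\Omega(\mu_*))$ of the ideal window equals $\mu_*$.

\begin{thm}\label{thm:landscape}
(See Section \ref{sect:landscape}) Assume (D), (S1), (S2).
\begin{enumerate}
\item Every critical point $\Sigma$ of $\cJ$ satisfies
\begin{equation}\label{eq:optimal}
\cE(\Sigma)\approx\inf_{\cC}\cE\approx\lambda\sqrt{\det\Sigma}\approx\mu_*,\qquad \{h:|h|_\Sigma\le\mu_*^{1/2s}\}\approx\Omega(\mu_*).
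\end{equation}
\item From every $\Sigma(0)>I$, the flow \eqref{eq:flow} converges to a critical point.
\end{enumerate}
\end{thm}

So every critical point has the shape of the ideal window. The next theorem says that the flow can find this window from essentially the number of samples needed to use it.

\begin{thm}\label{thm:sample}
(See Section \ref{sect:sample}) Assume (D), (S1), (S2). There is $C_0$ such that if $n\ge\Lambda^{C_0}n_*$, the following hold with probability at least $1-\lambda$.
\begin{enumerate}
\item From every $\Sigma(0)>I$ with $\det\Sigma(0)\le1/\lambda$, the flow of $\cJ_n$ converges. Its limit $\Sigma$ satisfies \eqref{eq:optimal}, and
\[
\int(f-F_{n,\Sigma})^2p\,dx\lesssim\mu_* .
\]
\item Define $\Sigma_0=I$ and
\begin{equation}\label{eq:alt}
F_k=F_{n,\Sigma_k},\qquad \Sigma_{k+1}\in\operatorname*{argmin}_{\Sigma\in\cC}\norm{F_k}_{\cH_\Sigma}.
\end{equation}
Then $\int(f-F_k)^2p\,dx\lesssim\mu_*$ for all $k\ge\Lambda^{C_0}$.
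\end{enumerate}
\end{thm}

Neither procedure uses sample splitting, early stopping, a rank constraint or a penalty on $\Sigma$. The iteration \eqref{eq:alt} has no step size either. Its second half is a problem in $d(d+1)/2$ variables, and is convex along the geodesics $\Sigma^{1/2}e^{tZ}\Sigma^{1/2}$.

\begin{cor}\label{cor:minimax}
(See Section \ref{sect:rates}) Assume (D) and (S2). Suppose that in some unknown linear coordinates, $m(h)\asymp\sum_{i=1}^d|h_i|^{\beta_i}$ for $|h|\le1$, where $0<\beta_i\le s$. Let $D=\sum_i1/\beta_i$. There is a choice of $\lambda$ from the data for which, with probability at least $1-2n^{-1/2}$ for large $n$, the limit of the flow of $\cJ_n$ satisfies
\[
\int(f-F_{n,\Sigma})^2p\,dx\le(\log n)^C\,n^{-\frac2{2+D}},\qquad |h|_\Sigma^2\approx\sum_i n^{\frac{2}{2+D}(\frac1{\beta_i}-\frac1s)}h_i^2 .
\]
\end{cor}

Here $n^{-2/(2+D)}$ is the classical minimax rate for anisotropic smoothness $(\beta_1,\dots,\beta_d)$ in \emph{known} coordinates \cite{KLP,SN}. For a multi-index model with $r$ directions of smoothness $\beta$, we have $D=r/\beta+(d-r)/s$. The exponent then tends to the $r$-dimensional exponent $2\beta/(2\beta+r)$ as $s$ grows. The isotropic exponent is $2\beta/(2\beta+d)$.

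\begin{eg}\label{eg:relu}
(ReLU networks) Let $f\neq0$ be continuous and piecewise affine with finitely many pieces, such as a ReLU network of any depth. Let $P$ be the orthogonal projection onto the span of the normals to the facets across which $\nabla f$ jumps. Take $s\ge2$ and $q>d$. Then
\[
m(h)\asymp|Ph|^{3/2}+|h|^s\qquad(|h|\le1),
\]
and (S1), (S2) hold, with no nondegeneracy condition on the weights.

Indeed, let $w_0=(1+|x|)/\varpi$. Then $|\Delta_h^sg|\le C|h|w_0$ within distance $s|h|$ of the facets, and $|\Delta_h^sg|\le C|h|^sw_0$ elsewhere. Hence $m(h)\le C|h|^{3/2}$. If $Ph=0$, then $\partial_hf$ is constant, so $m(h)\le C|h|^s$. The upper bound follows from $m(h+h')\le C(m(h)+m(h'))$. For the lower bound, let $B_0$ contain an interior point of each facet. Near such a point, $f$ is an affine function plus $c(u\cdot x-b)_+$, with $u$ the normal and $c\ne0$. Thus $\norm{\Delta_h^sf}^2_{L^2(B_0)}\ge c'|u\cdot h|^3$ for small $h$, and the same holds for $g$ up to an error $O(|h|^{2s}+|h|^2|u\cdot h|^3)$.
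\end{eg}

\begin{rmk}
Theorem \ref{thm:landscape} would be false on the full cone $\{\Sigma\ge0\}$. If $\E Y=0$, $\E[YX]=0$ and $s>d/2+1$, the first variation formula in \cite{LR} shows that the useless point $\Sigma=0$ is critical for every $\lambda$; compare \cite{RLJ}. This is why we work on $\cC$.
\end{rmk}

The proof compares two descriptions of $F_\Sigma$. Criticality forces its energy to be balanced between low frequencies and all directions in which $\Sigma$ is large (Section \ref{sect:background}). The Euler--Lagrange equation shows that it can be rough only in the directions where $f$ is rough (Section \ref{sect:apriori}). Only one shape of $\Sigma$ is compatible with both.

\section{Background: first variation and balanced functions}\label{sect:background}

\subsection{The Euler--Lagrange equation}

To $\Sigma\in\cC$ we attach an effective ridge parameter, a length, an ellipsoid and a penalty:
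\[
\mu=\lambda\sqrt{\det\Sigma}\ge\lambda,\quad \ell=\min(\mu,1)^{1/2s},\quad B_\Sigma=\{|h|_\Sigma\le\ell\},\quad \cP=\mu[F_\Sigma]^2_\Sigma .
\]
We usually write $[\cdot]$ for $[\cdot]_\Sigma$. Note that
\begin{equation}\label{eq:volume}
\mu^{1-d/2s}\vol B_\Sigma=\lambda\qquad\text{if }\mu\le1 .
\end{equation}
Let $\nabla_\Sigma=\Sigma^{-1/2}\nabla$. Since $\Sigma\ge I$, these derivatives are dominated by the Euclidean ones. The bilinear form of $[\cdot]^2$ is
\[
\langle u,v\rangle_\Sigma=\sum_{j\le s}\binom sj\int\nabla_\Sigma^ju\cdot\nabla_\Sigma^jv,
\]
and the associated operator is $S=(1-\nabla_\Sigma\cdot\nabla_\Sigma)^s$. By Plancherel's theorem and Cauchy--Schwarz,
\begin{equation}\label{eq:elem}
\norm u\le[u]\le[u]_I,\qquad \norm{\Delta_h^su}\le\norm{\partial_h^su}\le|h|_\Sigma^s[u],\qquad \sup u^2\le\kappa\norm u^2_{\cH_\Sigma},
\end{equation}
with $\kappa=\kappa(d,s)$.

For $\varphi\in L^2(p\,dx)$, let $T\varphi$ be the unique solution in $H^s$ of
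\begin{equation}\label{eq:EL}
(\mu S+p)\,T\varphi=p\varphi .
\end{equation}
This is the ridge regression fit of $\varphi$, so $F_\Sigma=Tf$.

The quadratic forms defining $\cJ$ and $\cJ_n$ are coercive on the fixed space $H^s$, and are real analytic in $\Sigma>0$. Hence $\cJ$ and $\cJ_n$ are real analytic. Their differentials are obtained by differentiating $\frac\lambda2\norm F^2_{\cH_\Sigma}$ with the minimizer $F$ held fixed.

\subsection{Balanced functions}

\begin{Def}
A nonzero $F\in H^s$ is \emph{$L$-balanced} at $\Sigma$ if $[F]\le L\norm F$, and
\[
[F]\le L\norm{\partial_h^sF}\qquad\text{whenever }|h|_\Sigma=1,\ |h|\le1/L .
\]
\end{Def}

The seminorms on the right are at most $[\cdot]$, by \eqref{eq:elem}. The triangle inequality therefore gives the stability property
\begin{equation}\label{eq:stable}
F'\text{ is $L$-balanced},\quad [F'-F]\le\frac{[F]}{2L+2}\quad\Longrightarrow\quad F\text{ is $2L$-balanced}.
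\end{equation}

The next lemma is a scaling argument in the tradition of Derrick \cite{De}.

\begin{lem}\label{lem:balance}
(Balanced or improvable) There are $L,c>0$, depending only on $d$ and $s$, with the following property. If $F\ne0$ is not $L$-balanced at $\Sigma\in\cC$, then for some $\Sigma'\in\cC$,
\[
\norm F^2_{\cH_{\Sigma+t(\Sigma'-\Sigma)}}\le(1-ct)\norm F^2_{\cH_\Sigma},\qquad0\le t\le1 .
\]
In particular, at a critical point of $\cJ$ or $\cJ_n$, the minimizer is zero or $L$-balanced.
\end{lem}

\begin{proof}
Put $\omega=\Sigma^{-1/2}\xi$. Let $\tau$ be the probability measure proportional to $(1+|\omega|^2)^s|\hat F|^2d\xi$, and set
\[
G=2s\int\frac{\omega\omega^T}{1+|\omega|^2}\,d\tau,\qquad 0\le G\le2sI .
\]
For a symmetric matrix $Z$ of operator norm at most one, let $\Sigma_t=\Sigma^{1/2}(I+tZ)\Sigma^{1/2}$. For $0\le t\le\frac12$,
\begin{align*}
\frac{\norm F^2_{\cH_{\Sigma_t}}}{\norm F^2_{\cH_\Sigma}}&=\sqrt{\det(I+tZ)}\int\Big(\frac{1+\omega\cdot(I+tZ)^{-1}\omega}{1+|\omega|^2}\Big)^sd\tau\\
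&=1+\frac t2\Tr((I-G)Z)+O(t^2),
\end{align*}
where the error constant depends only on $d,s$. So we are done if some such $Z$ has $\Tr((I-G)Z)\le-\frac14$ and $\Sigma_t\in\cC$ for $0\le t\le\frac12$. Suppose there is none. We show that $F$ is $L$-balanced, with $L=\max(16s,(4s)^{s/2})$.

Taking $Z=I$ gives $\Tr G<d+\frac14\le2s-\frac12$. Thus $\int(1+|\omega|^2)^{-1}d\tau=1-\Tr G/2s\ge1/4s$. By Jensen's inequality,
\[
\frac{\norm F^2}{[F]^2}=\int(1+|\omega|^2)^{-s}d\tau\ge(4s)^{-s}.
\]

Now let $|h|_\Sigma=1$ and $|h|\le1/L$. Put $u=\Sigma^{1/2}h$ and $u'=(I-\Sigma^{-1})u$. Then $|u'|\le|u|=1$ and $|u-u'|\le1/L$. For $Z=-u'u'^T$ we have
\[
\Sigma_t-I=(\Sigma-I)-t(\Sigma-I)hh^T(\Sigma-I)\ge0,
\]
by Cauchy--Schwarz for the form $\Sigma-I$. Hence $u'\cdot(I-G)u'<\frac14$. This gives $u\cdot(I-G)u\le\frac14+4s/L\le\frac12$, so $u\cdot Gu\ge\frac12$. By Jensen's inequality again,
\[
\frac{\norm{\partial_h^sF}^2}{[F]^2}=\int\Big(\frac{(\omega\cdot u)^2}{1+|\omega|^2}\Big)^sd\tau\ge(4s)^{-s}.\qedhere
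\]
\end{proof}

From now on $L$ denotes this constant.

\subsection{Limits of the flow}

The flow has rest points on the boundary of $\cC$ that are not critical. They cannot be reached from the interior.

\begin{lem}\label{lem:limit}
A bounded trajectory of \eqref{eq:flow} with $\Sigma(0)>I$ converges to a critical point. The same holds for $\cJ_n$.
\end{lem}

\begin{proof}
Up to a constant time change, \eqref{eq:flow} is the Euclidean gradient flow of the analytic function $U\mapsto\cJ(I+U^TU)$. By \L ojasiewicz's theorem \cite{Lo}, a bounded trajectory of an analytic gradient flow converges to a rest point. So $M(t)=D\cJ(\Sigma(t))$ tends to a matrix $M$ with $(\Sigma_\infty-I)M=0$. Then $\langle M,\Sigma'-\Sigma_\infty\rangle=\langle M,\Sigma'-I\rangle$, and it remains to show that $M\ge0$.

If not, choose $\delta>0$ so that $N=-M-\delta I$ is invertible and has a positive eigenvalue. For a fixed vector $z$, the curve $y(t)=e^{-\delta t/2}U(t)^Tz$ solves $\dot y=\frac12(N+M-M(t))y$. Hence
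\[
\frac d{dt}\,y\cdot Ny=|Ny|^2+Ny\cdot(M-M(t))y\ge0
\]
for $t\ge t_0$, where $t_0$ does not depend on $z$. The matrix $U(t_0)$ is invertible, since $U$ solves a linear equation with invertible initial value. So we can choose $z$ with $y(t_0)\cdot Ny(t_0)>0$. Then $|y|$ stays bounded below, and $U(t)^Tz$ grows exponentially. This contradicts boundedness.
\end{proof}

\section{A priori estimates}\label{sect:apriori}

This section uses only (D). All estimates are uniform in $\Sigma\in\cC$, however anisotropic.

\subsection{Stability in the Lebesgue norm}

The energy controls $T\varphi$ well only where $p$ is not small. The balance condition involves its Lebesgue norm, so we must also rule out large extrapolation into the tails. We use a conjugation argument of Agmon type \cite{Ag}.

\begin{lem}\label{lem:L2}
For each fixed $k$, $\ (1+\mu)\norm{T\varphi}\lesssim\norm{(1+|x|)^{-k}\varphi}$.
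\end{lem}

\begin{proof}
Let $F=T\varphi$. Testing \eqref{eq:EL} against $F$ gives
\begin{equation}\label{eq:bigmu}
\mu[F]\le\norm{p\varphi},
\end{equation}
which settles the case $\mu\ge1$. Assume $\mu\le1$. For $M\ge1$ to be chosen, set
\[
y=\frac p{M\mu+p},\qquad\theta=\sqrt{1-y},\qquad u=\theta F,\qquad W^2=\sum_{i<s}|\nabla_\Sigma^iu|^2 .
\]
For $1\le j\le s$, the tensors $\theta^{\mp1}\nabla^j\theta^{\pm1}$ are sums of products of factors $\nabla^ip/(M\mu+p)$ with $i\ge1$. So they are bounded by $C(1+|x|)^{sA}y$. Since $y\le\min(1,Ae^{-|x|/A}/\lambda)$, this is $\lesssim\sqrt y$, uniformly in $M$. By the Leibniz rule, both $\theta\nabla_\Sigma^j(\theta^{-1}u)$ and $\theta^{-1}\nabla_\Sigma^j(\theta u)$ differ from $\nabla_\Sigma^ju$ by $\lesssim\sqrt y\,W$. Therefore
\begin{equation}\label{eq:conj}
\langle F,\theta u\rangle_\Sigma\ge\frac34[u]^2-N\int yW^2,
\end{equation}
where $N$ is a power of $\Lambda$ independent of $M$.

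The set $\{y\le1/8N\}$ contributes at most $\frac18[u]^2$ to the last term. On its complement $O$ we have $p\ge M\mu/8N\ge\lambda/8N$, and so $|x|\le C\Lambda$. Tile $\R^d$ by cubes of side $b\le1$ for the inner product $\Sigma$. They have Euclidean diameter at most $b\sqrt d$. If $1/b$ is a large power of $\Lambda$, the bound on $\nabla\log p$ gives $p\ge M\mu/16N$ on every cube meeting $O$. On each cube we have the rescaled interpolation inequality
\[
\int W^2\le Cb^2\int|\nabla_\Sigma^su|^2+Cb^{-2s}\int u^2 .
\]
Summing over the cubes that meet $O$,
\[
N\int_OW^2\le CNb^2[u]^2+\frac{CN^2b^{-2s}}{M\mu}\int pu^2\le\frac18[u]^2+\frac1{4\mu}\int pu^2,
\]
provided that first $1/b$ and then $M$ are chosen as large powers of $\Lambda$.

Now test \eqref{eq:EL} against $\theta u\in H^s$ and use \eqref{eq:conj}:
\[
\frac\mu2[u]^2+\frac34\int pu^2\le\int p\theta\varphi u\le\frac14\int pu^2+\int p\theta^2\varphi^2 .
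\]
Thus $\int(\mu+p)\theta^2F^2\le2\int p\theta^2\varphi^2$. Since $(\mu+p)\theta^2\ge\mu$ and $p\theta^2\le\min(p,M\mu)$, we obtain
\[
\norm F^2\le2\int\min(p/\lambda,M)\,\varphi^2 .
\]
Finally, $\min(p/\lambda,M)\lesssim(1+|x|)^{-2k}$.
\end{proof}

\subsection{Directional regularity}

\begin{lem}\label{lem:T}
Let $\psi\in L^2$ and $F=T(\varpi\psi)$. For every vector $h$,
\begin{align}
(1+\mu)\big(\norm F+\ell^s[F]\big)&\lesssim\norm\psi,\label{eq:Ta}\\
(1+\mu)\norm{\partial_h^sF}&\lesssim|h|^s\norm\psi+\norm{\partial_h^s\psi}.\label{eq:Tb}
\end{align}
Moreover, there is $c>0$, independent of $\lambda$ and $\Sigma$, with
\begin{equation}\label{eq:Tc}
(1+\mu)[F_\Sigma]\ge c .
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi=\varpi\psi$. The bound on $\norm F$ is Lemma \ref{lem:L2}. The bound on $[F]$ follows from \eqref{eq:bigmu} if $\mu\ge1$. If $\mu\le1$, comparison with the zero function gives $\ell^{2s}[F]^2\le\int p\varphi^2\le C\norm\psi^2$.

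For \eqref{eq:Tb}, we may assume $|h|=1$ and $\partial_h^s\psi\in L^2$. Since $\mu SF=p(\varphi-F)\in L^2$, we have $F\in H^{2s}$, so $\partial_h^sF\in H^s$. Differentiating this equation $s$ times along $h$ gives the commutation formula
\[
\partial_h^sF=T\Big(\partial_h^s\varphi+\sum_{j=1}^s\binom sj\frac{\partial_h^jp}p\,\partial_h^{s-j}(\varphi-F)\Big).
\]
The coefficients grow at most polynomially, so Lemma \ref{lem:L2} gives
\[
(1+\mu)\norm{\partial_h^sF}\lesssim\norm\psi+\norm{\partial_h^s\psi}+\sum_{j<s}\norm{\partial_h^jF}.
\]
For $j<s$ and $0<\delta\le1$ we have $\norm{\partial_h^jF}\le\delta\norm{\partial_h^sF}+\delta^{-s}\norm F$. Take $1/\delta$ to be a large power of $\Lambda$, absorb the first term on the left, and bound the second by \eqref{eq:Ta}.

For \eqref{eq:Tc}, fix $\varphi_0\in C_c^\infty$ with $\int pf\varphi_0=1$. Testing \eqref{eq:EL} against it gives $1\le(\mu+A)[F_\Sigma][\varphi_0]_I$.
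\end{proof}

Let $m_+$ and $m_-$ denote the maximum and the minimum of $m$ on $\partial B_\Sigma$.

\begin{prop}\label{prop:upper}
For every $\Sigma\in\cC$:
\begin{enumerate}
\item if $h\in\partial B_\Sigma$, then $(1+\mu)\norm{\partial_h^sF_\Sigma}\lesssim m(h)$;
\item if $\mu\le1$, then $\cE(\Sigma)\lesssim\mu+m_+^2$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Split $g=g_1+g_2$, where $\hat g_1$ is the restriction of $\hat g$ to $\{|\xi\cdot h|\le1\}$. Then $\norm{\partial_h^sg_1}$ and $\norm{g_2}$ are at most $m(h)$. Apply \eqref{eq:Tb} to $g_1$. For $g_2$, use $\norm{\partial_h^su}\le\ell^s[u]$ and \eqref{eq:Ta}.

2. This time let $\hat g_1$ be the restriction of $\hat g$ to $\{\ell|\xi|_{\Sigma^{-1}}\le1\}$. If $h_1,\dots,h_d\in\partial B_\Sigma$ are $\Sigma$-orthogonal, then $\ell^2|\xi|^2_{\Sigma^{-1}}=\sum_i(\xi\cdot h_i)^2$. Hence
\[
\mu[g_1]^2+\norm{g_2}^2\le C\mu\norm g^2+C\sum_im(h_i)^2\le C(\mu+m_+^2).
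\]
Take a smooth cutoff $0\le\chi\le1$ with bounded derivatives, supported in a ball of radius $C\Lambda$, such that $p\varpi^2\le\lambda$ wherever $\chi\ne1$. The competitor $F=\chi\varpi g_1$ satisfies $[F]\lesssim[g_1]$ by the Leibniz rule. Since $f-F=\varpi g_2+(1-\chi)\varpi g_1$, it also satisfies $\E(f-F)^2\le C\norm{g_2}^2+2\lambda\norm g^2$.
\end{proof}

\section{The landscape of critical points}\label{sect:landscape}

We now assume (D), (S1), (S2). The set $\Omega(\nu)$ lies in the ball of radius $\nu^{1/2s}$, so $\Phi(\nu)\le\nu$. By (S1), $m(h)\le C|h|^\alpha$ for $|h|\le1$, so $\vol\Omega(\nu)\ge c\nu^{d/2\alpha}$ for small $\nu$. Consequently
\begin{equation}\label{eq:range}
\lambda\le\mu_*\le\lambda^c,\qquad\lambda^{-1}\le n_*\le\lambda^{-1-d/2s}.
\end{equation}

\subsection{The value of the functional}

Self-similarity ensures that the approximation error is never much larger than the penalty. This matters because the first variation sees only the penalty.

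\begin{prop}\label{prop:value}
If $\mu\le1$, then $\cP\ge c\mu$ and
\[
\cE(\Sigma)\approx\cP\approx\mu+m_+^2\ge\mu_* .
\]
If $\mu\ge1$, then $\cE(\Sigma)\ge c$.
\end{prop}

\begin{proof}
If $\mu\ge1$, then $\cE\ge\E(f-F_\Sigma)^2+A^{-1}\E F_\Sigma^2\ge\E f^2/(A+1)$.

Let $\mu\le1$. By \eqref{eq:Tc} and Proposition \ref{prop:upper},
\[
c\mu\le\cP\le\cE\lesssim\mu+m_+^2 .
\]
We claim that $m_+^2\lesssim\cP$. Let $h\in\partial B_\Sigma$ attain $m_+$, and let $t$ be a large power of $\Lambda$, fixed below. If $t\ell>1$, then $\mu\gtrsim1$ and the claim is trivial. Otherwise $|th|\le1$. Apply (S1) and (S2) to $th$, and write $f=(f-F_\Sigma)+F_\Sigma$. Since $p$ is bounded below on the $s$-neighbourhood of $B_0$, \eqref{eq:elem} gives
\[
t^\alpha m_+\le A\,m(th)\le C\big(t^s\ell^s+\sqrt\cE+t^s\ell^s[F_\Sigma]\big)\le\Lambda^{C_1}\big(m_++t^s\sqrt\cP\big),
\]
with $C_1$ independent of $t$. Choosing $t^\alpha=2\Lambda^{C_1}$ proves the claim.

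Finally, $B_\Sigma\subset\Omega(m_+^2)$. So \eqref{eq:volume} gives $\Phi(\mu+m_+^2)\ge\lambda$, which means $\mu+m_+^2\ge\mu_*$.
\end{proof}

\subsection{Balanced points are optimal}

\begin{prop}\label{prop:optimal}
If $F_\Sigma$ is $2L$-balanced at $\Sigma\in\cC$, then \eqref{eq:optimal} holds.
\end{prop}

\begin{proof}
\emph{No direction is over-resolved.} We claim that
\begin{equation}\label{eq:mminus}
m_-\gtrsim\ell^s .
\end{equation}
Let $h\in\partial B_\Sigma$. If $|h|>\ell/2L$, then $m(h)\ge|h|^s\gtrsim\ell^s$. Otherwise the balance condition applies to $h/\ell$. Combining it with Proposition \ref{prop:upper} and \eqref{eq:Tc},
\[
m(h)\gtrsim(1+\mu)\norm{\partial_h^sF_\Sigma}\gtrsim(1+\mu)\ell^s[F_\Sigma]\gtrsim\ell^s .
\]

Suppose $\mu\ge1$. Then \eqref{eq:mminus} and $m(h)\le C|h|^\alpha$ force $|h|\gtrsim1$ whenever $|h|_\Sigma=1$. So $\det\Sigma\lesssim1$ and $\mu\lesssim\lambda$, a contradiction. Hence $\mu<1$, and $m_-^2\gtrsim\mu$.

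\emph{No direction is under-resolved.} The first balance condition and \eqref{eq:Ta} give $\cP\le4L^2\mu\norm{F_\Sigma}^2\lesssim\mu$. By Proposition \ref{prop:value}, $m_+^2\lesssim\mu$. Altogether
\[
\cE(\Sigma)\approx\mu\approx m_-^2\approx m_+^2\gtrsim\mu_* .
\]

\emph{The scale.} Let $\nu=\min(\mu,m_-^2)$. Then $\Omega(\nu)\subset B_\Sigma$, so $\Phi(\nu)\le\lambda$ by \eqref{eq:volume}. Thus $\mu\approx\nu\le\mu_*$. Proposition \ref{prop:value} also gives $\inf_\cC\cE\gtrsim\mu_*$, which completes the first part of \eqref{eq:optimal}.

\emph{The shape.} We have $\Omega(m_-^2)\subset B_\Sigma\subset\Omega(m_+^2)$. By (S1),
\[
\Omega(a\nu)\subset(A^2a)^{1/2\alpha}\,\Omega(\nu)\qquad\text{if }a\ge1,\ a\nu\le1 .
\]
The levels $m_\pm^2$ and $\mu_*$ are less than one by \eqref{eq:range}. Hence $B_\Sigma\approx\Omega(\mu_*)$. Since $\ell\approx\mu_*^{1/2s}$, this is the second part of \eqref{eq:optimal}.
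\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
By \eqref{eq:Tc}, $F_\Sigma\ne0$. So part 1 follows from Lemma \ref{lem:balance} and Proposition \ref{prop:optimal}. For part 2, \eqref{eq:EL} and \eqref{eq:bigmu} give
\[
0<\E F_\Sigma^2+\cP=\E f^2-\cE(\Sigma)=\int pfF_\Sigma\le\norm{pf}^2/\mu .
\]
Since $\cE$ decreases along the flow, $\mu$ stays bounded. A subset of $\cC$ with bounded determinant is bounded. So the flow exists for all time, and Lemma \ref{lem:limit} applies.
\end{proof}

\begin{rmk}
(De-noising) The proof of \eqref{eq:mminus} uses only (D). If $f$ is constant along a unit vector $w$, then $m(tw)\le Ct^s$. Hence $|w|_\Sigma\lesssim1$ at every critical point, with no self-similarity assumption.
\end{rmk}

\subsection{A spurious vacuum}

A plateau in the modulus of smoothness can create a bad local minimizer.

\begin{eg}\label{eg:trap}
Let $s\ge4$, $q=0$ and $0\ne f_0\in C_c^\infty$. Put
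\[
\rho=\lambda^{-1/s},\qquad f_1=\rho^{-1}f_0\cos(\rho x_1),\qquad f=f_0+f_1,\qquad Y=f(X).
\]
Then $m(h)\le C(|h_1|+|h|^s)$ uniformly in $\lambda$. Proposition \ref{prop:upper}, applied to a diagonal $\Sigma$ with $\mu=\lambda^{2/3}$, first entry $\lambda^{-2/3}$ and other entries one, gives $\inf_\cC\cE\lesssim\lambda^{2/3}$. We show that there is a vacuum with $\cE\ge c\lambda^{2/s}$, which is larger by a power of $\lambda$.

Let $\cE^0$ be the excess for the target $f_0$. Then
\[
\cE=\cE^0+\E(f^2-f_0^2)-\int pf_1(2Tf_0+Tf_1).
\]
Consider the compact region $\{\Sigma\in\cC:\mu\le\Lambda^{C_2}\lambda\}$, on which $[\cdot]\approx[\cdot]_I$. Integrating by parts $s$ times gives $|\int pf_1u|\le C\lambda\rho^{-1}[u]_I$. Testing \eqref{eq:EL} then gives $[Tf_1]\lesssim\rho^{-1}$. By \eqref{eq:Tc} and Proposition \ref{prop:upper}, $c\mu\le\cE^0\lesssim\mu$, so $[Tf_0]\lesssim1$. Hence on this region
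\[
\cE=\cE^0+\E(f^2-f_0^2)+o(\lambda),\qquad\E(f^2-f_0^2)\asymp\rho^{-2}=\lambda^{2/s}.
\]
For large $C_2$, the values on the wall $\mu=\Lambda^{C_2}\lambda$ exceed the value at $I$. So the minimum over the region is attained off the wall, and is the required vacuum.
\end{eg}

\section{Gradient flow dynamics: finite samples}\label{sect:sample}

\subsection{Concentration in relative error}

Near its critical points the landscape has height only about $\mu_*$, so we need to control errors relative to this height. Let
\[
\cD=\{\Sigma\in\cC:\mu\le1/\Lambda\},\qquad\cE_n=2\cJ_n-\E_n(Y-f(X))^2,
\]
and write $\norm u_*^2=\int pu^2+\lambda\norm u^2_{\cH_\Sigma}$.

We use two standard inequalities for independent copies of a random vector in a separable Hilbert space.
\begin{itemize}
\item (Operator Bernstein, \cite[Proposition 8]{RCR}) Suppose $|v|^2\le\kappa$. Let $Q=\E\,v\otimes v$, $Q_n=\E_nv\otimes v$ and $0<\lambda\le\norm Q_{op}$. If $n\ge C\frac\kappa\lambda\log\frac{8\kappa}{\lambda\delta}$, then with probability at least $1-\delta$,
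\begin{equation}\label{eq:bern}
Q_n+\lambda\ge\tfrac12(Q+\lambda).
\end{equation}
\item (Rosenthal--Pinelis, \cite[Theorem 4.1]{Pi}) For $k\ge2$,
\begin{equation}\label{eq:ros}
\big(\E|(\E_n-\E)\zeta|^k\big)^{1/k}\le Ck\Big(n^{-1/2}(\E|\zeta|^2)^{1/2}+n^{1/k-1}(\E|\zeta|^k)^{1/k}\Big).
\end{equation}
\end{itemize}

\begin{prop}\label{prop:conc}
If $C_0$ is large and $n\ge\Lambda^{C_0}n_*$, then with probability at least $1-\lambda$, for all $\Sigma\in\cD$,
\begin{equation}\label{eq:conc}
\norm{F_{n,\Sigma}-F_\Sigma}_*^2\le\cP/\Lambda,\qquad|\cE_n(\Sigma)-\cE(\Sigma)|\le\cE(\Sigma)/\Lambda .
\end{equation}
\end{prop}

\begin{proof}
We first fix $\Sigma\in\cD$, and write $F=F_\Sigma$ and $F_n=F_{n,\Sigma}$. Take $k=C_3\Lambda$, with $C_3$ large in terms of $d$. The implied exponents below do not depend on $C_0$.

\emph{Step 1: reduction to two averages.} Let $K_x\in\cH_\Sigma$ be the reproducing kernel, and define $Q,Q_n$ using $v=K_X$. A fixed test function shows that $\norm Q_{op}\ge c\lambda/\mu\ge\lambda$. Since $n\ge\Lambda^{C_0}/\lambda$, \eqref{eq:bern} holds with probability at least $1-e^{-k}$. The normal equations give
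\[
(Q_n+\lambda)(F_n-F)=(\E_n-\E)\big[(Y-F(X))K_X\big].
\]
Define
\[
\zeta=(Y-F(X))(Q+\lambda)^{-1/2}K_X,\qquad\eta=(Y-F(X))^2-(Y-f(X))^2,
\]
and let $R=\langle F_n-F,(Q_n+\lambda)(F_n-F)\rangle_{\cH_\Sigma}$. By \eqref{eq:bern}, and by expanding the empirical loss around its minimizer,
\begin{equation}\label{eq:reduce}
\norm{F_n-F}_*^2\le2R\le4|(\E_n-\E)\zeta|^2,\qquad\cE_n-\cE=(\E_n-\E)\eta-R .
\end{equation}

\emph{Step 2: leverage.} Let
\[
\mathcal N(x)=|(Q+\lambda)^{-1/2}K_x|^2=\sup_u\frac{u(x)^2}{\norm u_*^2}\le\frac\kappa\lambda .
\]
For $b\le1$, the Sobolev embedding rescaled to $x+bB_\Sigma$ reads
\[
u(x)^2\le\frac C{b^d\vol B_\Sigma}\Big(\int_{x+bB_\Sigma}u^2+\mu[u]^2\Big).
\]
If $|x|\le C\Lambda$ and $1/b$ is a large power of $\Lambda$, then $p\ge p(x)/2$ on this ellipsoid. Using \eqref{eq:volume}, \eqref{eq:mustar} and Proposition \ref{prop:value}, we get
\begin{equation}\label{eq:lev}
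p(x)\mathcal N(x)\lesssim\frac1{\vol B_\Sigma}=n_*\,\mu^{1-d/2s}\mu_*^{d/2s}\lesssim n_*\cP,\qquad|x|\le C\Lambda .
\end{equation}

\emph{Step 3: moments.} We have $\sup F^2\le\kappa\cP/\lambda$, and $c\lambda\le\cP\le\E f^2$. The $L^k$ norms of $Y$ and $f(X)$ are $\lesssim1$. Outside an event of probability $\lambda^{10}$, we have $|X|\le C\Lambda$ and $|Y|+|f(X)|\lesssim1$. By Cauchy--Schwarz, the exceptional event contributes $O(\lambda^2)$ to the second moments below, which is negligible. By \eqref{eq:lev}, \eqref{eq:Ta} and $1/\lambda\le n_*$,
\[
\E|\zeta|^2\lesssim n_*\cP\int_{|x|\le C\Lambda}(1+F^2)\,dx\lesssim n_*\cP,\qquad(\E|\zeta|^k)^{1/k}\lesssim\frac{\sqrt\cP}\lambda\le n_*\sqrt\cP .
\]
Since $\eta=(f-F)(2Y-f-F)$, we also have
\[
\E\eta^2\lesssim\frac{\cP\cE}\lambda\le n_*\cE^2,\qquad(\E|\eta|^k)^{1/k}\lesssim\frac\cP\lambda\le n_*\cE .
\]
The right side of \eqref{eq:ros} decreases with $n$. So we may evaluate it at $n=\Lambda^{C_0}n_*\le\lambda^{-2}$, where $n^{1/k}$ is bounded. By Markov's inequality, with probability at least $1-2e^{-k}$,
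\[
|(\E_n-\E)\zeta|\lesssim\Lambda^{-C_0/2}\sqrt\cP,\qquad|(\E_n-\E)\eta|\lesssim\Lambda^{-C_0/2}\cE .
\]
For large $C_0$, \eqref{eq:reduce} now gives \eqref{eq:conc} at the fixed $\Sigma$, with $\Lambda^2$ in place of $\Lambda$. The failure probability is at most $3\lambda^{C_3}$.

\emph{Step 4: uniformity.} Matrices in $\cD$ have eigenvalues in $[1,\lambda^{-2}]$. So $\cD$ has a $\lambda^2$-net in operator norm with at most $\lambda^{-5d^2}$ points, and we take a union bound over it.

If $\Sigma'\in\cD$ is within $\lambda^2$ of a net point $\Sigma$, the squared norms of $\cH_\Sigma$ and $\cH_{\Sigma'}$ agree up to a factor $1+O(\lambda^2)$. Subtracting the Euler--Lagrange equations and testing against the difference gives
\[
\norm{F_{\Sigma'}-F_\Sigma}_{\cH_\Sigma}\le C\lambda^2\norm{F_\Sigma}_{\cH_\Sigma},
\]
and likewise for the empirical minimizers. By \eqref{eq:elem}, both minimizers therefore move by $O(\lambda^3\cP)$ in $\norm\cdot_*^2$. The numbers $\cP,\cE,\cE_n$ change by $O(\lambda^2\cP)$. This gives \eqref{eq:conc} at $\Sigma'$.
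\end{proof}

\subsection{The flow and the discrete iteration}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
We work on the event of Proposition \ref{prop:conc}. For $\Sigma\in\cD$ we have $[F_{n,\Sigma}-F_\Sigma]\le\Lambda^{-1/2}[F_\Sigma]$. In particular $F_{n,\Sigma}\ne0$, and by Proposition \ref{prop:value},
\begin{equation}\label{eq:empirical}
\cE_n\ge c\mu,\qquad\lambda\norm{F_{n,\Sigma}}^2_{\cH_\Sigma}\approx\cE_n,\qquad\int p(f-F_{n,\Sigma})^2\le C\cE_n .
\end{equation}
By \eqref{eq:stable} and Proposition \ref{prop:optimal}, for $\Sigma\in\cD$,
\begin{equation}\label{eq:transfer}
F_{n,\Sigma}\text{ is $L$-balanced}\quad\Longrightarrow\quad\Sigma\text{ satisfies \eqref{eq:optimal}, and }\cE_n(\Sigma)\lesssim\mu_* .
\end{equation}
If $\det\Sigma\le1/\lambda$, then $\mu\le\lambda^{1/2}$ and $m_+\le C\ell^\alpha$. So $\cE_n(\Sigma)\le\lambda^c$ by Proposition \ref{prop:upper}.

1. Along the flow, $\cE_n\le\lambda^c$. On the wall $\mu=1/\Lambda$ we have $\cE_n\ge c/\Lambda$. So the flow stays in the compact set $\cD$. By Lemma \ref{lem:limit} it converges to a critical point of $\cJ_n$, where the minimizer is $L$-balanced by Lemma \ref{lem:balance}. Now apply \eqref{eq:transfer} and \eqref{eq:empirical}.

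2. Both halves of \eqref{eq:alt} decrease the empirical loss, so $\cE_n(\Sigma_k)$ is nonincreasing and at most $\lambda^c$. We check by induction that $\Sigma_k\in\cD$. If this holds for $k$, then $F_k$ is close to $f$ in $L^2(p\,dx)$ by \eqref{eq:empirical}, so $\norm{F_k}\ge c$. Since $\norm{F_k}^2_{\cH_\Sigma}\ge\sqrt{\det\Sigma}\norm{F_k}^2$, the minimizer $\Sigma_{k+1}$ exists, and
\[
\mu(\Sigma_{k+1})\norm{F_k}^2\le\lambda\norm{F_k}^2_{\cH_{\Sigma_{k+1}}}\le\lambda\norm{F_k}^2_{\cH_{\Sigma_k}}\lesssim\lambda^c .
\]
Hence $\Sigma_{k+1}\in\cD$.

If $F_k$ is not $L$-balanced at $\Sigma_k$, then Lemma \ref{lem:balance} and \eqref{eq:empirical} give
\[
\cE_n(\Sigma_{k+1})\le\cE_n(\Sigma_k)-c\lambda\norm{F_k}^2_{\cH_{\Sigma_k}}\le(1-\Lambda^{-C})\,\cE_n(\Sigma_k).
\]
Since $c\lambda\le\cE_n(\Sigma_k)\le1$, this happens fewer than $\Lambda^{C+2}$ times. At the first balanced step, \eqref{eq:transfer} gives $\cE_n\lesssim\mu_*$. By monotonicity this persists at all later steps, and \eqref{eq:empirical} bounds the risk.
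\end{proof}

\subsection{Choice of the ridge parameter}\label{sect:rates}

The unknown number $\mu_*$ can be read off from the output, because $\mu_*\approx\lambda\sqrt{\det\Sigma}$. This lets us choose $\lambda$ without validation.

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Condition (S1) holds with $\alpha=\min_i\beta_i$. The set $\Omega(\nu)$ is comparable to the box with sides $\nu^{1/2\beta_i}$. So $\vol\Omega(\nu)\asymp\nu^{D/2}$ and $n_*\asymp\mu_*^{-(2+D)/2}$.

Start with $\lambda=n^{-1/2}$, which satisfies the sample size condition by \eqref{eq:range}. Run the flow of $\cJ_n$ from $2I$, and compute $\mu=\lambda\sqrt{\det\Sigma}$ at its limit. If
\[
n\lambda\mu^{d/2s}\ge(\log n)^{C_4},
\]
halve $\lambda$ and repeat. Otherwise stop. Here $C_4$ is any sufficiently large exponent, in terms of $d,s,A,q$ and a lower bound for $\alpha$.

Consider all the values $\lambda=2^{-j}n^{-1/2}$ that satisfy the sample size condition. They have $\Lambda\asymp\log n$, and the events of Theorem \ref{thm:sample} hold for all of them with probability at least $1-2n^{-1/2}$. For each such $\lambda$, the tested quantity is $\approx n/n_*$.

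Since $\Phi(\nu)/\nu^{1-d/2s}$ is increasing, halving $\lambda$ decreases $\mu_*$, and increases $n_*$, by at most a constant factor. So for large $C_4$, passing the test guarantees the sample size condition at the next step. The condition fails for $\lambda<1/n$, so the procedure stops. At that point $n\approx n_*$, that is, $\mu_*\approx n^{-2/(2+D)}$. Both conclusions now follow from Theorem \ref{thm:sample}.
\end{proof}

\section*{Postscript: comparison with earlier work}

\subsection*{Kernel learning}

Earlier statistical guarantees for this objective concern \emph{global} minimizers. Fukumizu, Bach and Jordan \cite{FBJ} proved consistency for a related criterion under a rank constraint. Chen, Li, Liu and Ruan \cite{CLLR} proved exact recovery of the rank at fixed $\lambda$, for independent noise variables. Huang, Labarri\`ere, De Vito, Poggio and Rosasco \cite{HLDPR} bounded the risk of the global minimizer under rank and norm constraints. As they note, their exponent falls short of the expected optimal one, and their algorithms are shown only to reach a critical point. Follain and Bach \cite{FB} bound the risk of global minimizers in a related model.

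For \emph{stationary} points, Li and Ruan \cite{LR} and Ruan, Liu and Jordan \cite{RLJ} proved that independent Gaussian noise is removed at the population level. The latter paper also gives conditions under which relevant coordinates are retained. These results remove the noise exactly and for every $\lambda$, which ours do not, but they give no prediction rate. In \cite{LR2}, a distinguished class of vacua is shown to be uniformly equivalent under density and gap hypotheses.

To our knowledge, Theorems \ref{thm:landscape} and \ref{thm:sample} are the first results showing that local optimization of the kernel learning objective is nearly globally optimal, and nearly optimal statistically. In our setting they answer the questions of \cite{LR} on sample size and initialization, and provide a discrete scheme with no step size.

\subsection*{Structural adaptation}

Multi-index structure can also be learned by iterating gradient estimates. This idea is developed in \cite{HJPS}, and recent work includes \cite{ZDDF,WM}. The paper \cite{ZDDF} allows the dimension to grow, whereas ours is fixed. Those methods aim at a subspace or a manifold of relevant variables. Theorem \ref{thm:landscape} determines a separate scale in every direction, and allows $f$ to have no gradient at all.

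Adaptation to unknown directions is also possible by selection from a large family of estimators \cite{GL}, or by global empirical risk minimization over deep networks \cite{SN}. Here a local descent replaces the global search.

Conditions like (S1) and (S2) are familiar from the theory of adaptive confidence sets, under the names self-similarity \cite{GN} and polished tail \cite{SVZ}. There they make the bias detectable from the data. Here they make it detectable by the first variation.

\subsection*{Open problems}

\begin{itemize}
\item Our logarithmic exponents grow with $d$ and $s$. What remains true when $d$ grows with $n$?
\item Does the flow on the full cone $\{\Sigma\ge0\}$, started in the interior, achieve the same rates? It might also remove the term $(d-r)/s$ from $D$ in multi-index models.
\item Can a small number of restarts replace the self-similarity condition?
\end{itemize}

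\end{document}
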